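# The Pontryagin Minimum Principle for a strongly nonlinear scalar Dirichlet problem with ellipticity assumed only at the optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pontryagin Minimum Principle is proved for a scalar second order equation in divergence form, with integral constraints and with the control in all coefficients. Strong monotonicity of the leading coefficient, growth bounds and differentiability along the optimal state are required at the optimal control only. In dimension $n\ge2$ the data at all other control values are arbitrary Carathéodory functions, so the varied equations need not be elliptic. For the two point problem we also assume that the leading coefficient is constant on no interval of values of the derivative, and the principle then compares control values at equal flux. Neither unique solvability nor coercivity of the linearization is assumed.

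*Mathematics Subject Classification:* 49K20, 49K15, 35J62.

*Key words:* Pontryagin Minimum Principle, control in the leading coefficient, nonmonotone flux, convex integration.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be open and bounded, with $\Omega=(0,1)$ if $n=1$, and let $Q\subset\mathbb R^m$ be any set. The subject of this paper is the problem

$$\text{minimize } J_0(u,y),\qquad J_i(u,y)=\int_\Omega g_i(x,u,y,\nabla y)\,dx,\tag{1}$$

subject to

$$u\in U_{ad}=\{u\in L^\infty(\Omega;\mathbb R^m):u(x)\in Q\text{ a.e.}\},\tag{2}$$

$$-\operatorname{div}a(x,u,y,\nabla y)+b(x,u,y,\nabla y)=0,\qquad y\in H_0^1(\Omega),\tag{3}$$

$$J_i(u,y)\le0\quad(1\le i\le l_0),\qquad J_i(u,y)=0\quad(l_0<i\le l).\tag{4}$$

The arguments of $a$, $b$ and $g=(g_0,\dots,g_l)$ are denoted by $(x,r,s,t)$. The minimum is taken over pairs $(u,y)$. For a given control, (3) may have many solutions or none.

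Goebel and Raitums [6] proved the Minimum Principle for $n=1$, $l=0$ and $a$ independent of the control. They assume $a_t\ge\alpha>0$, Lipschitz continuous first derivatives, unique solvability of (3) with a uniform bound, and coercive linearizations. Integral constraints are treated in [7]. As recalled in [6], the usual form of the principle can fail for $n=1$ when $a$ depends on the control.

In several variables the closest result is due to Raitums [11]. He obtained the principle, in integrated form, for quasilinear elliptic equations with integral constraints and with the control in all coefficients. Controlled linear leading parts are studied by Lou and Yong [8] and by Wachsmuth [16]. Gangl and Sturm [5] compute the effect of a needle-like variation for two smooth, strongly monotone nonlinear fluxes.

In these works ellipticity of the varied equation provides the varied state and the estimates for it. For ordinary differential equations in normal form, by contrast, only the optimal vector field has to be regular, and the others may be merely continuous. This observation is due to Łojasiewicz and was developed by Sussmann [13, 14]. We know of no counterpart for the leading part of a partial differential equation.

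We prove such a counterpart here. **For $n\ge2$, under ellipticity, growth and differentiability assumptions at the optimal control alone, the Minimum Principle holds against every control value at which $a,b,g$ satisfy the Carathéodory conditions.** The competing flux may be degenerate, decreasing, nowhere differentiable or of arbitrary growth. We also obtain a stronger condition of Weierstrass type, in which the gradient is varied together with the control. For $n=1$ we obtain a version at equal flux, which contains the theorem of [6]. That case is close in spirit to [14], and the main novelty lies in $n\ge2$.

The difficulty is to produce exact solutions of the varied equations. We construct the set on which the control is changed together with the state, by an infinite sequence of laminations. The general scheme is that of convex integration, as in Müller and Šverák [10]. We also use the div-curl structure of Murat and Tartar [15] and variations on thin layers, which go back to Lurie [9]. The ray construction in Lemma 3 is modelled on Brehm's extension of nonexpansive maps [1], and the selection of zeros for $n=1$ uses an idea of Ricceri [12].

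Section 2 lists the assumptions and Section 3 constructs the varied pairs. Section 4 contains the theorem, its comparison with [6] and [16], and two counterexamples that mark its limits.

## 2. Notations and assumptions

We write $\|\cdot\|_q$ for the norm of $L^q=L^q(\Omega)$, and $|E|$ and $1_E$ for the measure and the indicator of a set. Put

$$X=H_0^1(\Omega),\ p=2\quad\text{if }n\ge2;\qquad X=\{w\in H^1(0,1):w(0)=0\},\ p=1\quad\text{if }n=1.$$

The norm of $X$ is $\|w\|=\|\nabla w\|_2$ and that of $X^*$ is $\|\cdot\|_*$. By $-\operatorname{div}\sigma\in X^*$ we mean $w\mapsto\int\sigma\cdot\nabla w$. With $p'$ conjugate to $p$, the embeddings $X\subset L^{p'}$ and $L^p\subset X^*$ are compact.

A map $A$ is *$\alpha$-monotone* if $(A(t)-A(t'))\cdot(t-t')\ge\alpha|t-t'|^2$. A real function *changes sign at $t$* if it takes positive and negative values in every neighbourhood of $t$. A *cut-off* is a continuous function with compact support and values in $[0,1]$. The letter $C$ denotes a generic constant.

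A pair $(u,y)$ is *admissible* if along it $a\in L^2$ and $b,g\in L^1$, and if (2)–(4) hold, with (3) understood in distributions. We fix an admissible pair $(u_0,y_0)$. It is *locally optimal* if it minimizes $J_0$ among the admissible pairs for which

$$|\{u\ne u_0\}|+\|y-y_0\|+\|y-y_0\|_\infty$$

is sufficiently small. An upper index $0$ means evaluation along $(u_0,y_0)$. Set

$$\Psi(x,s,t)=(F,B,G)(x,s,t)=(a,b,g)(x,u_0,y_0+s,\nabla y_0+t)-(a^0,b^0,g^0)(x).\tag{5}$$

The inequalities below are required for a.e. $x$, all $|s|\le1$ and all $t\in\mathbb R^n$.

**A1:** For $u=u_0$ and for each constant $u=r\in Q$, the function $(a,b,g)(x,u(x),s,t)$ is measurable in $x$ and continuous in $(s,t)$.

**A2:** $F(x,s,\cdot)$ is $\alpha$-monotone with a fixed $\alpha>0$, and $|F|\le C(|s|+|t|)$.

**A3:** For a.e. $x$, $\Psi(x,\cdot,\cdot)$ is differentiable at $(0,0)$. There is $h\in L^2$, $h\ge1$, such that

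$$|B|\le C(|s|+|t|),\qquad |G|\le h(|s|+|t|)+C|t|^2\qquad\text{if }n\ge2,$$

$$|B|+|G|\le h^2|s|+h|t|+C|t|^2\qquad\text{if }n=1.$$

**A4** (only for $n=1$)**:** For each $r\in Q$, a.e. $x$ and all $s$, the function $a(x,r,s,\cdot)$ is constant on no interval.

The derivatives of $\Psi$ at $(0,0)$ are written $\Psi_s=(a_s^0,b_s^0,g_s^0)$ and $\Psi_t=(a_t^0,b_t^0,g_t^0)$. The argument $x$ is often omitted.

Our constructions depend on a parameter $\lambda$ in a compact metric space $\Lambda$. A *family* of measurable functions on $\Omega$, with values in a separable metric space, is always understood to be continuous in $\lambda$ for convergence in measure. Sets form a family if their indicators do. Families in $X$, $X^*$ or $L^q$ are continuous in norm. We usually suppress $\lambda$, and statements about families hold for every $\lambda$. Spaces of continuous functions carry the topology of locally uniform convergence.

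## 3. Preliminaries

We begin with three ways of producing families.

**LEMMA 1.** *Let $\pi$ be a family with values in a separable metric space $\Xi$.*

*(i) Let $T$ be a lower semicontinuous multifunction on $\Xi$ whose values are nonempty closed subsets of a fixed ball in a separable Banach space. Then there is a family $\phi$ with $\phi\in T(\pi)$ a.e.*

*(ii) For every countable open cover $(U_i)$ of $\Xi$ there are families $\Omega_i\subset\{\pi\in U_i\}$ which partition $\Omega$. Moreover $\sup_\lambda|\bigcup_{i>I}\Omega_i|\to0$ as $I\to\infty$.*

*(iii) Let $f$ be a family in $X^*$, and let $A$ be a family with values in the continuous $\alpha$-monotone maps satisfying $|A(t)|\le C(1+|t|)$. Then the unique solutions of $-\operatorname{div}A(\nabla v)=f$ form a family in $X$.*

PROOF: A subset of $L^1$ is decomposable if it contains $1_S\phi_1+1_{\Omega\setminus S}\phi_2$ whenever it contains $\phi_1,\phi_2$ and $S$ is measurable. Fryszkowski's theorem [4] (see also [2]) states that a lower semicontinuous multifunction from a compact metric space to the nonempty closed decomposable subsets of $L^1(\Omega;\mathcal B)$, with $\mathcal B$ a separable Banach space, has a continuous selection.

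Apply it to the set of measurable selections of $T(\pi^\lambda)$. The distance of $\phi$ from this set is $\int\operatorname{dist}(\phi,T(\pi^\lambda))$, which is upper semicontinuous in $\lambda$ by Fatou's lemma. This proves (i).

For (ii) take $T(\pi)=\{e_i:\pi\in U_i\}\subset\ell^1$ and use Dini's theorem. Statement (iii) follows from the Browder–Minty theorem, dominated convergence and

$$\alpha\|v^\lambda-v^{\lambda'}\|\le\|f^\lambda-f^{\lambda'}\|_*+\|A^\lambda(\nabla v^\lambda)-A^{\lambda'}(\nabla v^\lambda)\|_2.\qquad\blacksquare$$

In Lemmas 2–5 we assume $n\ge2$. Let $V=\mathbb R^n\times\mathbb R^n\times\mathbb R\times\mathbb R$. Its points are $P=(t,\sigma,\omega,d)$, and we say that $P$ lies *over* $t$. The components, also written $P^t,P^\sigma,P^\omega,P^d$, will record the gradient, the flux, the fraction of the new control, and the displacement of the gradient.

Put $N(P)=t\cdot\sigma$. A set is *null-convex* if it contains the segment $[P,P']$ whenever it contains $P,P'$ and $N(P-P')=0$. Every function $N(\cdot-P'')$ is affine on such a segment. The part of a null-convex set over a fixed $t$ is convex.

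Let $\Gamma$ be the orthogonal projection of $L^2(\Omega;\mathbb R^n)$ onto $\nabla X$. For $W\in L^2(\Omega;V)$ define

$$[W]=\|W^t-\Gamma W^t\|_2+\|\operatorname{div}W^\sigma\|_*+\|W\|_*\le C\|W\|_2.$$

An *oscillation* is a sequence $W_k$ which is bounded in $L^\infty$ and satisfies $[W_k]\to0$. For a sequence of families both conditions are required uniformly in $\lambda$. Every oscillation satisfies

$$\int\psi W_k\to0,\qquad\int N(W_k)\to0,\qquad[\chi W_k]\to0,\tag{6}$$

uniformly for $\psi$ in compact subsets of $L^1$ and $\chi$ in compact subsets of $L^2$.

The first statement follows by density, and the second by splitting $W_k^t$ with $\Gamma$. For the third it suffices, by the $L^\infty$ bound, to take $\chi\in C_c^\infty$. Write $\Gamma W_k^t=\nabla v_k$. Then $v_k\to0$ in $L^2$, so $\chi W_k^t-\nabla(\chi v_k)\to0$ in $L^2$. Also $\operatorname{div}(\chi W_k^\sigma)=\chi\operatorname{div}W_k^\sigma+\nabla\chi\cdot W_k^\sigma\to0$ and $\chi W_k\to0$ in $X^*$.

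For compact $K\subset V$, let $\widehat K$ be the set of $P$ such that $P+W_k\in K$ a.e. for some oscillation $W_k$. For open $\mathcal O\subset\Xi\times V$, let $\widehat{\mathcal O}$ be the set of $(\pi,P)$ such that $P\in\widehat K$ for some compact $K$ with $\{\pi\}\times K\subset\mathcal O$.

**LEMMA 2.** *(i) $\widehat K$ is compact and null-convex, and $K\subset\widehat K\subset\operatorname{conv}K$. If $N(\cdot-P')\ge0$ on $K$, the same holds on $\widehat K$.*

*(ii) $\widehat{\mathcal O}$ is open, and its sections for fixed $(\pi,t)$ are convex.*

*(iii) Let $(\pi,P)$ be a family with values in $\widehat{\mathcal O}$, let $E$ be a family of sets, and let $\tau>0$. There are a family $E'\subset E$ with $|E\setminus E'|<\tau$ and an oscillation of families $W_k$, vanishing off $E'$, such that $(\pi,P+W_k)\in\mathcal O$ on $E'$.*

PROOF: (i) The set $\widehat K$ is the zero set of the continuous function $P\mapsto\inf\{[Z-P]:Z\in K\text{ a.e.}\}$. The inclusions and the last assertion follow by integration from (6).

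Let $P,P'\in\widehat K$ have oscillations $W_k,W_k'$, and suppose $N(P-P')=0$. Since $n\ge2$, there is a unit vector $e$ such that $(P-P')^t$ is a multiple of $e$ and $(P-P')^\sigma\perp e$. For $0<\beta<1$, let $\chi_k$ be the indicator of the set where the fractional part of $k\,e\cdot x$ is less than $\beta$. Then $(\chi_k-\beta)(P-P')$ is an oscillation: it tends weakly to zero, its $\sigma$-component is divergence free, and its $t$-component is the gradient of a function tending uniformly to zero. By (6),

$$(\chi_k-\beta)(P-P')+\chi_kW_{i_k}+(1-\chi_k)W'_{i_k}$$

is an oscillation if $i_k$ grows fast enough. It shows that $\beta P+(1-\beta)P'\in\widehat K$.

(ii) By compactness of $K$, an oscillation that serves for one point of $\widehat{\mathcal O}$ serves for a whole neighbourhood of it. Convexity follows from (i).

(iii) Cover $\widehat{\mathcal O}$ by countably many such neighbourhoods, with oscillations $W_{i,k}$, and apply Lemma 1(ii). For large $I$ put $E'=E\cap\bigcup_{i\le I}\Omega_i$ and $W_k=\sum_{i\le I}1_{E\cap\Omega_i}W_{i,k}$. This is an oscillation by (6). ■

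The next lemma finds an almost monotone flux among the mixtures of a strongly monotone flux and an arbitrary one. Fix $C_0,R>0$ and $0<\mu\le1$. Let $\Pi$ be the space of all $\pi=(A_0,A_1,\xi,\beta)$ such that $\xi\in\mathbb R^n$, $0\le\beta\le1-\mu$, the maps $A_j:\mathbb R^n\to\mathbb R^n$ are continuous, $A_0$ is $\alpha$-monotone, and

$$|A_0(t)|\le C_0(1+|t|),\qquad|A_1-A_0|\le C_0,\qquad A_1(t)=A_0(t)\ \text{ for }|t|\ge R.$$

Put

$$\sigma_\pi=(1-\beta)A_0(\xi)+\beta A_1(\xi),\qquad P_j(\pi,t)=(t,A_j(t),j,|t-\xi|)\quad(j=0,1).$$

For $0<\eta<1/4$ let $\mathcal O_\eta=\{(\pi,P):\min_j|P-P_j(\pi,P^t)|<\eta\}$. Let $\mathcal G_\eta$ consist of those $(\pi,(t,\sigma,\omega,d))\in\widehat{\mathcal O}_\eta$ for which

$$|\omega-\beta|<\eta,\qquad|t-\xi|<d+\eta,\qquad\alpha\mu d^2<(\sigma-\sigma_\pi)\cdot(t-\xi)+\eta.\tag{7}$$

This set is open, and its sections for fixed $(\pi,t)$ are convex.

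**LEMMA 3.** *There is $C_1=C_1(\alpha,C_0,R)$ with the following property. For each $\eta$, every $\pi_1\in\Pi$ has an open neighbourhood $U$ and a continuous map $M:U\times\mathbb R^n\to V$ such that*

$$M^t(\pi,t)=t,\qquad(\pi,M(\pi,t))\in\mathcal G_\eta,\qquad|M^\sigma(\pi,t)-A_0(t)|\le C_1,$$

*and $t\mapsto M^\sigma(\pi,t)+\eta t$ is monotone.*

PROOF: Let $\mathbb B$ be the closed ball about $0$ of radius $R+C_0/\alpha$. For every $\pi\in\Pi$,

$$(A_0(t')-A_j(t))\cdot(t'-t)\ge0\qquad\text{if }t'\notin\operatorname{int}\mathbb B,\ t\in\mathbb R^n,\ j=0,1.\tag{8}$$

Indeed, either $A_j(t)=A_0(t)$ or $|t'-t|\ge C_0/\alpha$. Put $\bar P=(1-\beta)P_0+\beta P_1$. By (8), for $t\notin\operatorname{int}\mathbb B$ we have $(\pi,\bar P(\pi,t))\in\mathcal G_\eta$ and $\bar P^\sigma=A_0(t)$.

Now take $\pi=\pi_1$ and define

$$K=\{P_j(t):t\in\mathbb B,\ j=0,1\},\qquad S=\{P\in\widehat K:\omega=\beta,\ \alpha\mu d^2\le(\sigma-\sigma_\pi)\cdot(t-\xi)\}.$$

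The set $S$ is compact and null-convex. Since $|t-\xi|\le d$ on $\operatorname{conv}K$, we have $\{\pi_1\}\times S\subset\mathcal G_\eta$.

*Step 1: $S$ has a point over each $t\in\mathbb B$.* It suffices to find

$$P'=(t,\sigma',1,|t-\xi|)\in\widehat K\quad\text{with}\quad(\sigma'-A_1(\xi))\cdot(t-\xi)\ge0,$$

for then $(1-\beta)P_0(t)+\beta P'\in S$. Suppose that $P'=P_1(t)$ fails. By (8), $\xi$ is then interior to $\mathbb B$. Follow the ray from $\xi$ through $t$. The function $N(P_1(\cdot)-P_1(\xi))$ is negative at $t$ and nonnegative where the ray leaves $\mathbb B$, so it vanishes at some $t'$ beyond $t$. The segment $[P_1(\xi),P_1(t')]$ lies in $\widehat K$. Its point over $t$ is the required $P'$, because $|\cdot-\xi|$ is affine on the ray.

*Step 2: a monotone subset.* By Zorn's lemma there is a minimal compact null-convex set $S'\subset S$ having a point over each $t\in\mathbb B$. We claim that $N(P'-P)\ge0$ for all $P,P'\in S'$.

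Fix $P\in S'$. The set $S''=\{P'\in S':N(P'-P)\ge0\}$ is compact and null-convex. It contains all points of $S'$ over $\partial\mathbb B$. Indeed, these points have $\sigma=A_0(t)$ by strict convexity of $\mathbb B$, so (8) and Lemma 2(i) apply.

Suppose $S''$ has no point over some $t\in\mathbb B$. Then $t\ne P^t$. Let $t_1$ be the point where the ray from $P^t$ through $t$ leaves $\mathbb B$. The part of $S'$ over $[t,t_1]$ is connected, since it is compact with nonempty convex fibres. Hence it contains a point $P'$ with $N(P'-P)=0$. The segment $[P,P']$ lies in $S''$ and passes over $t$, a contradiction. By minimality $S''=S'$, which proves the claim.

*Step 3: smoothing.* For $t\in\mathbb B$ let $M_1(t)$ be the lexicographically least point of $S'$ over $t$. Elsewhere put $M_1(t)=\bar P(\pi_1,t)$. This is a Borel map. Its component $M_1^\sigma$ is monotone by Step 2, (8) and Lemma 2(i). Also $|M_1^\sigma-A_0|\le C_1-1$ for a suitable $C_1(\alpha,C_0,R)$.

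Choose a cut-off $\varphi$, equal to $1$ on $\mathbb B$, with Lipschitz constant at most $\eta/C_1$. Let $M_2$ be a mollification of $M_1$ with a nonnegative even kernel.

On bounded sets, $(\pi_1,M_1)$ takes values in compact subsets of the open set $\mathcal G_\eta$. Therefore, if $U$ is small, $t\in\operatorname{supp}\varphi$ and $t'$ is close enough to $t$, the point $M_1(t')$ with its first component replaced by $t$ lies in the section of $\mathcal G_\eta$ at $(\pi,t)$ for all $\pi\in U$. These sections are convex. So, for small $U$ and a small mollification radius,

$$(\pi,M_2(t))\in\mathcal G_\eta,\qquad|M_2^\sigma(t)-A_0(t)|\le C_1\qquad(\pi\in U,\ t\in\operatorname{supp}\varphi),$$

where $A_0$ now belongs to $\pi$.

Set $M=\varphi M_2+(1-\varphi)\bar P$. Then $M^\sigma=\varphi M_2^\sigma+(1-\varphi)A_0$, with $M_2^\sigma$ and $A_0$ monotone. If $t'\in\operatorname{supp}\varphi$, it follows that

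$$(M^\sigma(t)-M^\sigma(t'))\cdot(t-t')\ge(\varphi(t)-\varphi(t'))(M_2^\sigma-A_0)(t')\cdot(t-t')\ge-\eta|t-t'|^2.$$

The case $t\in\operatorname{supp}\varphi$ is symmetric, and in the remaining case $M^\sigma=A_0$ at both points. ■

We can now correct an approximate solution at a cost proportional to its residual.

**LEMMA 4.** *Let $w\in X$, $f\in X^*$, $E\subset\Omega$ and $\pi=(A_0,A_1,\nabla w,\beta)\in\Pi$ be families, with $\beta=0$ off $E$. Put $\rho=\|\operatorname{div}\sigma_\pi+f\|_*$. For every $\tau>0$ and every compact $\mathcal C\subset L^2$ there are a family $w^+\in X$ and a family of indicators $\chi\le1_E$ such that, for all $\psi\in\mathcal C$,*

$$\|\operatorname{div}A_\chi(\nabla w^+)+f\|_*\le\tau,\qquad\Big|\int\psi(\chi-\beta)\Big|\le\tau,\tag{9}$$

$$\int|\psi||\nabla(w^+-w)|\le\frac{\rho\|\psi\|_2}{\alpha\mu}+\tau,\qquad\|\nabla(w^+-w)\|_{L^2(\Omega\setminus E)}\le\frac\rho{\alpha\mu}+\tau.\tag{10}$$

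PROOF: Cover $\Pi$ by countably many neighbourhoods from Lemma 3, with maps $M^{(i)}$, and take $\Omega_i$ from Lemma 1(ii). Put $M(x,t)=M^{(i)}(\pi(x),t)$ on $E\cap\Omega_i$, and $M(x,t)=P_0(\pi(x),t)$ off $E$. Then $(\pi,M)\in\mathcal G_\eta$ everywhere. By Lemma 1(iii), with $\eta$ in place of $\alpha$, there is a family $v\in X$ solving

$$-\operatorname{div}\big(M^\sigma(\nabla v)+2\eta\nabla(v-w)\big)=f.$$

Let $P=M(\nabla v)$ and $d=P^d$. Testing with $v-w$ and using (7) gives

$$\alpha\mu\|d\|_2^2\le\rho\|v-w\|+\eta|\Omega|,\qquad\|v-w\|\le\|d\|_2+\eta|\Omega|^{1/2}.$$

Since $\rho$ is bounded on $\Lambda$, there is $C$ independent of $\eta$ with

$$\|d\|_2,\ \|v-w\|\le\rho/(\alpha\mu)+C\sqrt\eta.\tag{11}$$

Apply Lemma 2(iii) to $(\pi,P)$ and $\mathcal O_\eta$. Put $E''=E\setminus E'$ and $t_k=\nabla v+W_k^t$. On $E'$ let $\chi_k$ be the index $j$ for which $|P+W_k-P_j(\pi,t_k)|<\eta$, and put $\chi_k=0$ elsewhere. This is a family because $\eta<1/4$. Almost everywhere in $\Omega$,

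$$\begin{aligned}|A_{\chi_k}(t_k)-P^\sigma-W_k^\sigma|&\le\eta+C_11_{E''},\\|\chi_k-\beta-W_k^\omega|&\le2\eta+1_{E''},\\|t_k-\nabla w|&\le d+W_k^d+\eta.\end{aligned}\tag{12}$$

Moreover $t_k=\nabla v$ off $E$.

Define $w_k\in X$ by $\nabla w_k=\nabla v+\Gamma W_k^t$. Then $\nabla w_k-t_k\to0$ in $L^2$, uniformly in $\lambda$. The same holds for $A_j(\nabla w_k)-A_j(t_k)$. To see this, take any sequence $\lambda_k$ and pass to a convergent subsequence. We may assume that, at a.e. $x$, the maps $A_j$ converge locally uniformly, $t_k$ stays bounded, and $\nabla w_k-t_k\to0$. Vitali's theorem then applies by the linear growth of $A_j$.

Choose first $\eta$ small, then $|E''|$ small, and finally $k$ large. By (6), (11) and (12), $w^+=w_k$ and $\chi=\chi_k$ satisfy (9) and (10). ■

Iteration of Lemma 4 yields exact solutions.

**LEMMA 5.** *Let $A,c$ be families with values in $C(\mathbb R^n;\mathbb R^n)$, where $A$ is $\alpha$-monotone, $|A(t)|\le C_0(1+|t|)$ and $|c|\le C_0$. Let $w\in X$, $f\in X^*$, $E$ and $\vartheta$ be families such that $0\le\vartheta\le\bar\theta1_E$ for a constant $\bar\theta<1$, and $\vartheta=0$ where $|\nabla w|>R$. Put*

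$$\rho=\|\operatorname{div}(A+\vartheta c)(\nabla w)+f\|_*.$$

*For every $\tau>0$ and every compact $\mathcal C\subset L^2$ there are families $\tilde w\in X$ and $\tilde E\subset E$ such that*

$$-\operatorname{div}(A+1_{\tilde E}c)(\nabla\tilde w)=f,\qquad|\nabla\tilde w|\le R+2\ \text{ on }\tilde E,\tag{13}$$

*and, for $\psi\in\mathcal C$ and a constant $C_2=C_2(\alpha,\bar\theta)$,*

$$\begin{gathered}\int|\psi||\nabla(\tilde w-w)|+\Big|\int\psi(1_{\tilde E}-\vartheta)\Big|\le C_2\rho\|\psi\|_2+\tau,\\\|\nabla(\tilde w-w)\|_{L^2(\Omega\setminus E)}\le C_2\rho+\tau.\end{gathered}\tag{14}$$

PROOF: We may assume $1\in\mathcal C$ and $\tau\le1$. Put

$$\mu_k=2^{-k}(1-\bar\theta),\quad\theta_k=1-\mu_k,\quad R_k=R+2-2^{1-k},\quad\tau_k=8^{-k}\tau.$$

Let $\varphi_k$ be a cut-off with Lipschitz constant $2^{k-1}$, equal to $1$ for $|t|\le R_{k-1}$ and to $0$ for $|t|\ge R_k$.

Start with $w_0=w$ and $\vartheta_0=\vartheta$. At step $k\ge1$ apply Lemma 4, with tolerance $\tau_k$, to

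$$\pi=(A,\ A+\theta_k\varphi_kc,\ \nabla w_{k-1},\ \beta_k),\qquad\beta_k=\vartheta_{k-1}/\theta_k\le1-\mu_k.$$

Use as test functions all $\psi\in\mathcal C$, all $|\psi|(1-\varphi_k(\nabla w_{k-1}))$ and, for $k\ge2$, all $1-2\chi_{k-1}$. As $\lambda$ ranges over $\Lambda$ these form a compact set. Call the result $(w_k,\chi_k)$ and put

$$\ell_k=\chi_k(1-\varphi_k(\nabla w_k)),\qquad\vartheta_k=\theta_k(\chi_k-\ell_k).$$

Since $\vartheta_{k-1}$ vanishes where $|\nabla w_{k-1}|>R_{k-1}$, we have $\sigma_\pi=(A+\vartheta_{k-1}c)(\nabla w_{k-1})$. The residual entering step $k$ is thus $\rho$ for $k=1$, and at most $\tau_{k-1}$ afterwards.

Let $I_k=\int|\psi||\nabla(w_k-w_{k-1})|$. By (9) and (10),

$$I_1\le\frac{\rho\|\psi\|_2}{\alpha\mu_1}+\tau,\qquad I_k\le C4^{-k}\tau\quad(k\ge2),\qquad\int|\psi|\ell_k\le\tau_k+2^{k-1}I_k.$$

The last estimate uses $\beta_k(1-\varphi_k(\nabla w_{k-1}))=0$. For $k\ge2$ it follows that

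$$\|\vartheta_k-\chi_k\|_1+\|\beta_{k+1}-\chi_k\|_1\le C2^{-k},$$

and hence

$$\|\chi_{k+1}-\chi_k\|_1=\int(1-2\chi_k)(\chi_{k+1}-\chi_k)\le\tau_{k+1}+\|\beta_{k+1}-\chi_k\|_1\le C2^{-k}.$$

Thus $\chi_k$ and $\vartheta_k$ converge to an indicator $1_{\tilde E}$, and $\nabla w_k$ converges to a field $\tilde t$. The convergence holds in $L^1$ uniformly in $\lambda$, and a.e. for each $\lambda$. In particular the limits are families, and $|\tilde t|\le R+2$ on $\tilde E$.

Since $c$ is bounded, $\vartheta_kc(\nabla w_k)\to1_{\tilde E}c(\tilde t)$ in $L^2$. The residuals tend to zero, so strong monotonicity of $A$ makes $w_k$ a Cauchy sequence in $X$. Its limit $\tilde w$ satisfies (13). It is a family in $X$ by Lemma 1(iii), applied with right-hand side $f+\operatorname{div}(1_{\tilde E}c(\tilde t))$.

Finally $\vartheta_k-\vartheta_{k-1}=\theta_k(\chi_k-\beta_k-\ell_k)$. Summing the estimates above, and the second estimate in (10), gives (14) with $C\tau$ in place of $\tau$. As $C$ does not depend on $\tau$, this suffices. ■

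We return to the control problem, with any $n\ge1$. A *variation* consists of a measurable set $D\subset\Omega$ and measurable functions $\bar u,\zeta,\theta$ on $D$, where $\bar u$ takes finitely many values in $Q$. We put

$$\Delta=(\Delta^a,\Delta^b,\Delta^g)(x,s,t)=(a,b,g)(x,\bar u,y_0+s,\nabla y_0+t)-(a,b,g)(x,u_0,y_0+s,\nabla y_0+t)$$

and require on $D$ that

$$0<\theta<1,\qquad\zeta\cdot(F+\theta\Delta^a)(0,\zeta)=0\qquad\text{if }n\ge2,\tag{15}$$

$$\theta=1,\qquad(F+\Delta^a)(0,\cdot)\text{ changes sign at }\zeta\qquad\text{if }n=1.\tag{16}$$

Off $D$ we set $\zeta,\theta,\Delta$ equal to zero. The variation is *regular* if:

- $h$ and $\zeta$ are bounded on $D$;
- the functions $\Psi(x,\cdot,\cdot)$ and $\Delta(x,\cdot,\cdot)$, $x\in D$, are uniformly bounded and equicontinuous on bounded sets;
- for $n\ge2$, $\sup\theta<1$ and $|\zeta|$ is bounded away from zero on $\{\zeta\ne0\}$;
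- for $n=1$ and each $k\in\mathbb N$, both functions $\max_{|t-\zeta|\le1/k}\pm(F+\Delta^a)(0,t)$ have a positive infimum on $D$.

By Lusin's theorem, every variation becomes regular after removing from $D$ a set of arbitrarily small measure. We write

$$\mathcal R(s,t)=\Psi(s,t)-\Psi_ss-\Psi_tt,\qquad\delta=\mathcal R(0,\zeta)+\theta\Delta(0,\zeta).$$

For a regular variation $\delta$ is bounded, and it vanishes off $D$.

Fix a regular variation and put $R=\|\zeta\|_\infty+1$. If $n\ge2$, define

$$\theta(s)=-\frac{\zeta\cdot F(s,\zeta)}{\zeta\cdot\Delta^a(s,\zeta)}\quad\text{where }\zeta\ne0,\qquad\theta(s)=\theta\quad\text{elsewhere}.$$

By (15) and A2, $\theta(0)=\theta$ and $-\zeta\cdot\Delta^a(0,\zeta)\ge\zeta\cdot F(0,\zeta)\ge\alpha|\zeta|^2$. Hence there are $s_0\in(0,1]$ and $\bar\theta<1$ such that, for $|s|\le s_0$, $\theta(s)$ lies in $[0,\bar\theta]$ and is continuous in $s$ uniformly in $x$. If $n=1$, take $s_0=1$.

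We now *truncate the data*. In $\Psi$, $\Delta$ and $\theta(s)$ we replace $s$ by its projection onto $[-s_0,s_0]$, and we multiply $\Delta$ by a cut-off in $t$ equal to $1$ for $|t|\le R+2$. Then A2 and A3 hold for all $s$, and $\Delta$ is bounded. The functions $\Psi_s,\Psi_t,\delta$ are unchanged. The next lemma refers to the truncated data.

**LEMMA 6.** *Let $D_1,\dots,D_{j_0}$ be a measurable partition of $D$, and let $\mathcal C\subset L^2$ be compact. For each small $\varepsilon>0$ let families*

$$\hat s\in L^{p'},\qquad\Sigma\in L^2(\Omega;\mathbb R^n),\qquad\gamma=\sum_j\gamma_j1_{D_j}\in L^\infty\quad(\gamma_j\in[0,\infty))$$

*be given on a compact metric space $\Lambda_\varepsilon$, with norms bounded independently of $\varepsilon$. Put $s=\varepsilon\hat s$. Then there are families $w\in X$ and $\tilde E\subset D$ with*

$$\operatorname{div}(F+1_{\tilde E}\Delta^a)(s,\nabla w)=\varepsilon\operatorname{div}\Sigma,\qquad|\nabla w|\le R+2\ \text{ on }\tilde E.\tag{17}$$

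*Moreover, with $\Theta=\varepsilon^{-1}(\mathcal R+1_{\tilde E}\Delta)(s,\nabla w)-\gamma\delta$, we have uniformly in $\lambda$, as $\varepsilon\to0$,*

$$|\tilde E|+\|w\|^2=O(\varepsilon),\qquad\sup_{\psi\in\mathcal C}\Big|\int\psi\Theta^a\Big|+\|\Theta^b\|_*+\Big|\int\Theta^g\Big|\to0.\tag{18}$$

PROOF: Enlarge $\mathcal C$ so that it contains $1$ and the unit ball of $X$. We first construct $w$ and $\tilde E\subset E\subset D$ satisfying (17) and, uniformly in $\lambda$ and $\psi\in\mathcal C$,

$$\int\psi\,\delta\,(1_E-\varepsilon\gamma)=o(\varepsilon),\qquad\int_E\psi^2=O(\varepsilon),\tag{19}$$

$$\int\psi\,\Delta(0,\zeta)(1_{\tilde E}-\theta1_E)=o(\varepsilon),\tag{20}$$

$$\int_{\Omega\setminus E}|\nabla w|^2=O(\varepsilon^2),\qquad\int_E|\nabla w-\zeta|^2=o(\varepsilon).\tag{21}$$

*Construction for $n\ge2$.* Put

$$\sigma=(F+\theta(s)\Delta^a)(s,\zeta),\qquad Z=\big(\zeta/(1-\varepsilon\gamma),\ \sigma,\ 1,\ 0\big).$$

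This is a bounded family with $N(Z)=0$. By Lemma 2(i), $(Z,\varepsilon\gamma Z)$ takes values in $\widehat{\mathcal O}$, where $\mathcal O=\{(Z,P):\min(|P|,|P-Z|)<\eta\}$ and $\eta<1/4$. Apply Lemma 2(iii) on the set $D$. Let $E$ be the part of $E'$ where $|\varepsilon\gamma Z+W_k-Z|<\eta$. Then

$$\|(1_E-\varepsilon\gamma)Z-W_k\|_2\le C(\eta+\sqrt\tau).$$

So, for fixed $\varepsilon$, we can choose the family $E$ to make $[(1_E-\varepsilon\gamma)Z]$ as small as we wish.

Define $\nabla w_*=\Gamma((1_E-\varepsilon\gamma)Z^t)$ and $\vartheta=1_E\theta(s)\varphi(\nabla w_*)$, where the cut-off $\varphi$ equals $1$ for $|t|\le R-1$ and $0$ for $|t|\ge R$. The field $(1_E-\varepsilon\gamma)Z^t$ equals $\zeta$ on $E$ and is $O(\varepsilon)$ elsewhere. By (6) and regularity, a sufficiently small bracket therefore gives (19), the estimate

$$\|\nabla w_*\|_{L^2(\Omega\setminus E)}+\|\operatorname{div}(1_E\sigma)\|_*=O(\varepsilon),$$

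and $L^2(E)$ norms at most $\varepsilon$ for each of

$$\nabla w_*-\zeta,\qquad\vartheta-\theta(s),\qquad(F+\vartheta\Delta^a)(s,\nabla w_*)-\sigma.$$

Apply Lemma 5 to $w_*$ and $\vartheta$, with $A=F(s,\cdot)$, $c=\Delta^a(s,\cdot)$, $f=-\varepsilon\operatorname{div}\Sigma$ and $\tau=\varepsilon^2$. The preceding estimates and A2 give $\rho=O(\varepsilon)$. As test functions take $1_E$ and the components of $1_E\psi\Delta(0,\zeta)$, whose norms are $O(\sqrt\varepsilon)$. We obtain $w$ and $\tilde E$ satisfying (17), the first part of (21), and

$$\int_E|\nabla(w-w_*)|+\Big|\int\psi\Delta(0,\zeta)(1_{\tilde E}-\vartheta)\Big|=O(\varepsilon^{3/2}).$$

For every $\eta>0$ we have $|\theta(s)-\theta|\le\eta+C_\eta|s|$. Hence $\int_E|\vartheta-\theta|^2=o(\varepsilon)$, and (20) follows. Testing the difference of the equations for $w$ and $w_*$ with $w-w_*$ gives

$$\alpha\|w-w_*\|^2\le\rho\|w-w_*\|+C\int_E|\nabla(w-w_*)|.$$

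Thus $\|w-w_*\|^2=O(\varepsilon^{3/2})$, which completes (21).

*Construction for $n=1$.* By Lemma 1(ii) there is a family $\Omega'$ with

$$\{|\Sigma|\le\varepsilon^{-1/2}\}\subset\Omega'\subset\{|\Sigma|<2\varepsilon^{-1/2}\}.$$

Its complement has measure $O(\varepsilon)$. For $k$ large, depending on $\varepsilon$, the family

$$E=\tilde E=\{x\in\Omega':kx-\lfloor kx\rfloor<\varepsilon\gamma(x)\}$$

satisfies (19). Relation (20) is trivial. By regularity there are $\eta_\varepsilon\to0$ such that, for $x\in E$, the function

$$t\mapsto(F+\Delta^a)(s,\zeta+t)-\varepsilon\Sigma$$

takes both signs in $I=(-\eta_\varepsilon,\eta_\varepsilon)$. By A4 it belongs to the set $\Xi\subset C(\bar I)$ of functions that take both signs and are constant on no interval. Off $E$ we use a fixed element of $\Xi$ in its place.

Between two points where $A\in\Xi$ has opposite signs there is a point where $A$ changes sign. Indeed, the closures of $\{A>0\}$ and $\{A<0\}$ cover that interval, so they meet in it. The closure $T(A)$ of the set of sign changes in $I$ is therefore nonempty and lower semicontinuous in $A$. Lemma 1(i) gives a family $\phi$ of zeros with $|\phi|\le\eta_\varepsilon$.

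Put $w'=\zeta+\phi$ on $E$. Off $E$ let $w'$ be the unique root of $F(s,w')=\varepsilon\Sigma$, so that $|w'|\le C(|s|+\varepsilon|\Sigma|)$ there. Together with $w(0)=0$ this defines a family in $X$ satisfying (17) and (21).

*Proof of (18).* The first assertion follows from (19) and (21). For the second write

$$\begin{aligned}\varepsilon\Theta={}&1_{\Omega\setminus E}\mathcal R(s,\nabla w)+1_E\big(\mathcal R(s,\nabla w)-\mathcal R(0,\zeta)\big)+1_{\tilde E}\big(\Delta(s,\nabla w)-\Delta(0,\zeta)\big)\\&+(1_{\tilde E}-\theta1_E)\Delta(0,\zeta)+(1_E-\varepsilon\gamma)\delta.\end{aligned}$$

We test the $a$-component with $\mathcal C$, the $b$-component with the unit ball of $X$, and the $g$-component with $1$. A component whose bound in A3 contains $|t|^2$ is thus tested only with uniformly bounded functions.

The last two terms contribute $o(\varepsilon)$ by (19) and (20). For every $\eta>0$, the second and third are bounded by

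$$1_E\big(\eta+C_\eta(|s|+|\nabla w-\zeta|)\big),$$

with $C1_E|\nabla w-\zeta|^2$ added in the quadratic components. They contribute $o(\varepsilon)$ by (19), (21) and the Cauchy–Schwarz inequality.

For the first term, write the linear part of the relevant bound in A2 or A3 as $k_1|s|+k_2|t|$. Apart from a possible term $C|t|^2$, that component of $\mathcal R$ is bounded by $\varrho(x,s,t)(k_1|s|+k_2|t|)$, where $0\le\varrho\le2$ and $\varrho\to0$ as $(s,t)\to0$. Its contribution is at most

$$\|\psi k_1\varrho\|_p\|s\|_{p'}+\|\psi k_2\varrho\|_2\|\nabla w\|_{L^2(\Omega\setminus E)}+O(\varepsilon^2).$$

Here $\varrho(x,s,\nabla w)\to0$ in measure, uniformly in $\lambda$. The functions $\psi k_1$ and $\psi k_2$ range over relatively compact subsets of $L^p$ and $L^2$, respectively. So this contribution is also $o(\varepsilon)$. ■

## 4. Pontryagin Minimum Principle

For $\nu=(\nu_0,\dots,\nu_l)$ and $z\in H_0^1(\Omega)$ put

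$$q=(a_t^0)^T\nabla z+b_t^0z+\sum_i\nu_i(g_i)_t^0.$$

The adjoint equation is

$$\int_\Omega\Big(q\cdot\nabla w+\big(a_s^0\cdot\nabla z+b_s^0z+\nu\cdot g_s^0\big)w\Big)dx=0\qquad\forall w\in H_0^1(\Omega).\tag{22}$$

We further define

$$\begin{aligned}H(x,r,t)&=(\nu\cdot g+z\,b+\nabla z\cdot a)(x,r,y_0(x),t),\\\mathcal E(x,r,t)&=H(x,r,t)-H(x,u_0,\nabla y_0)-q\cdot(t-\nabla y_0),\\\Phi(x,r,t)&=\big(a(x,r,y_0,t)-a^0(x)\big)\cdot(t-\nabla y_0).\end{aligned}$$

**THEOREM.** *Let $(u_0,y_0)$ be locally optimal for (1)–(4). Assume A1–A3, and also A4 if $n=1$. Then there is a solution $(\nu,z)\ne0$ of (22) with*

$$\nu_i\ge0\quad(0\le i\le l_0),\qquad\nu_iJ_i(u_0,y_0)=0\quad(1\le i\le l_0),$$

*such that for each $r\in Q$ the following holds at a.e. $x\in\Omega$.*

*(a) If $n\ge2$, then*

$$H(x,r,\nabla y_0(x))\ge H(x,u_0(x),\nabla y_0(x)).\tag{23}$$

*More generally, for all $t\in\mathbb R^n$ and $0<\theta<1$,*

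$$\theta\Phi(x,r,t)+(1-\theta)\Phi(x,u_0,t)=0\quad\Longrightarrow\quad\theta\mathcal E(x,r,t)+(1-\theta)\mathcal E(x,u_0,t)\ge0.\tag{24}$$

*(b) If $n=1$, then $\mathcal E(x,r,t)\ge0$ for every $t$ at which $a(x,r,y_0(x),\cdot)-a^0(x)$ changes sign.*

*If $l=0$ and (22) with $\nu=0$ has only the zero solution, one may take $\nu_0=1$.*

PROOF: *Step 1: linearization.* If $n=1$, we append to $g$ the component $g_{l+1}=t$ and treat $J_{l+1}=0$ as an equality constraint. This restores the boundary condition at $x=1$, which was omitted from $X$.

Let $Y$ be the product of $X^*$ and the Euclidean space in which $g$ takes its values. Put

$$\mathcal D\phi=\Big(-\operatorname{div}\phi^a+\phi^b,\ \int\phi^g\Big)\in Y,\qquad\mathcal Lw=\mathcal D(\Psi_sw+\Psi_t\nabla w).$$

By A2 and the Lax–Milgram theorem, $L_0=-\operatorname{div}(a_t^0\nabla\,\cdot)$ is an isomorphism of $X$ onto $X^*$. The other terms of $\mathcal L$ are compact by A2 and A3. Hence $\mathcal LX$ is closed and $Y/\mathcal LX$ has finite dimension.

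We call the following elements of $Y$ *slack vectors*:

- $(0,e_i)$ for $0\le i\le l_0$;
- $(0,-e_i)$ for each inactive inequality constraint;
- if $n=1$, also $\pm(\mathrm{ev},0)$, where $\mathrm{ev}(w)=w(1)$.

Consider the convex cone in $Y/\mathcal LX$ generated by the slack vectors and by the vectors $\mathcal D\delta$ of all regular variations.

*Step 2: if this cone is not the whole space, the theorem holds.* In that case there is a nonzero $(z,\nu)\in Y^*$ which vanishes on $\mathcal LX$ and is nonnegative on all generators. This gives (22) and the sign and complementarity conditions.

For $n=1$ it also gives $z(1)=0$. The auxiliary multiplier $\nu_{l+1}$ drops out of (22) and of $\mathcal E$. It cannot be the only nonzero multiplier, since $\int w'$ does not vanish identically on $X$.

For every regular variation,

$$0\le\langle(z,\nu),\mathcal D\delta\rangle=\int_D\big(\theta\mathcal E(x,\bar u,\nabla y_0+\zeta)+(1-\theta)\mathcal E(x,u_0,\nabla y_0+\zeta)\big)dx.$$

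Fix $r$. The set of $(x,t,\theta)$ violating (24) is product measurable. So is the set of $(x,t)$ violating (b), since sign changes can be tested at rational offsets. By the projection theorem and the von Neumann–Aumann selection theorem [3, Chapter III], such a set has a measurable projection onto $\Omega$ and a measurable selection over it. If the projection had positive measure, we would obtain a regular variation with $\bar u=r$, $|D|>0$ and a negative integrand. This is impossible, so (24) and (b) hold.

Inequality (23) is the case $t=\nabla y_0(x)$ of (24). The last assertion of the theorem follows from $(\nu,z)\ne0$.

*Step 3: solving the linearized problem.* Suppose from now on that the cone is the whole space. We shall contradict local optimality.

The cone is then generated by the slack vectors and finitely many vectors $\mathcal D\delta_1,\dots,\mathcal D\delta_{j_0}$. The map

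$$S\mapsto\big(\mathcal D(1_S\delta_j)\bmod\mathcal LX\big)_{j\le j_0}$$

is a nonatomic vector measure with finite-dimensional values. By Lyapunov's convexity theorem, $\Omega$ can be partitioned into $j_0$ sets on which it takes equal values. Restricting the $j$th variation to the $j$th set multiplies its generator by $1/j_0$.

We may thus assume that the variations have disjoint sets $D_j$. Together they form one regular variation with $\delta=\sum\delta_j$. We truncate the data for this variation as in Section 3.

Let $Y_i$ denote the finitely many generators. The operator $(w,c)\mapsto\mathcal Lw+\sum c_iY_i$ is onto $Y$ and has a finite-dimensional kernel, so it has a bounded linear right inverse. Its kernel contains an element with all $c_i>0$, because $-\sum Y_i$ belongs to the cone modulo $\mathcal LX$.

Adding a large multiple of this element to the right inverse, we can solve

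$$\mathcal L\hat w+\mathcal D(\gamma\delta)+\varsigma=-\mathcal D(\Psi_s\lambda_1)-(\lambda_2,\lambda_3)\tag{25}$$

for all $\lambda=(\lambda_1,\lambda_2,\lambda_3)$ in the unit ball of $L^{p'}\times Y$. Here $\gamma=\sum\gamma_j1_{D_j}$, and $\varsigma$ is a combination of the slack vectors. All these coefficients are at least $1$, and they and $\hat w$ are continuous affine functions of $\lambda$.

*Step 4: a fixed point.* Let $\Lambda_\varepsilon$ be the closure of the set of $\lambda$ in this unit ball with $\lambda_1\in X$, $\lambda_2\in L^p$ and $\|\lambda_1\|+\|\lambda_2\|_p\le\varepsilon^{-2}$. It is compact and convex. The operator

$$\mathcal K:X\to L^{p'}\times Y,\qquad\mathcal Kv=\Big(v,\ b_t^0\cdot\nabla v,\ \int g_t^0\nabla v\Big),$$

is compact. Hence the adjoint of $\mathcal KL_0^{-1}$ is compact, and there is a compact set $\mathcal Z\subset X$ with

$$\|\mathcal KL_0^{-1}f\|=\sup_{v\in\mathcal Z}|\langle f,v\rangle|\qquad(f\in X^*).$$

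Let $\mathcal C$ consist of the components of $\nabla v$, $v\in\mathcal Z$. Apply Lemma 6 with

$$\hat s=\hat w+\lambda_1,\qquad\Sigma=a_s^0\hat s+a_t^0\nabla\hat w+\gamma\delta^a.$$

Put $\hat v=w/\varepsilon-\hat w$. The definition of $\Theta$ gives

$$\varepsilon^{-1}(\Psi+1_{\tilde E}\Delta)(s,\nabla w)=(\Psi_s\hat s+\Psi_t\nabla\hat w+\gamma\delta)+(\Psi_t\nabla\hat v+\Theta).\tag{26}$$

Together with (17) this yields $L_0\hat v=\operatorname{div}\Theta^a$. Define

$$\mathcal T(\lambda)=\mathcal K\hat v+\Big(0,\ \Theta^b,\ \int\Theta^g\Big).$$

This map is continuous by A1, A3 and Vitali's theorem. By (18) it tends to zero uniformly on $\Lambda_\varepsilon$ as $\varepsilon\to0$. Also $\|\mathcal T_1\|+\|\mathcal T_2\|_p=O(\varepsilon^{-1})$. For small $\varepsilon$ it therefore maps $\Lambda_\varepsilon$ into itself, and Schauder's theorem gives a fixed point.

At the fixed point $\lambda_1=\hat v$, so $s=w$. Moreover $\mathcal D(\Psi_t\nabla\hat v+\Theta)=(\lambda_2,\lambda_3)$. From (25) and (26) we obtain

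$$\mathcal D\big((\Psi+1_{\tilde E}\Delta)(w,\nabla w)\big)=-\varepsilon\varsigma.\tag{27}$$

*Step 5: removal of the truncation.* We claim that $\|w\|_\infty\to0$ as $\varepsilon\to0$. For $n=1$ this follows from (18). For $n\ge2$ we use Stampacchia's level set argument.

Fix $k_0>0$. For $k\ge k_0$ put $S_k=\{|w|>k\}$ and $w_k=(|w|-k)^+\operatorname{sign}w$. Sobolev's inequality gives $\|w_k\|_2\le C|S_k|^{1/n}\|w_k\|$. The truncated data satisfy $|F(s,0)|+|\Delta|\le C$ and $|B|\le C(1+|t|)$. Testing the first component of (27) with $w_k$ thus gives

$$\alpha\|w_k\|^2\le C|S_k|^{1/2}\|w_k\|+C|S_k|^{1/n}\|w_k\|^2.$$

Since $|S_{k_0}|\to0$, the last term can be absorbed for small $\varepsilon$. Then $I(k)=\|w_k\|_1$ satisfies

$$I(k)\le C|S_k|^{1+1/n}=C(-I'(k))^{1+1/n}\qquad\text{for a.e. }k\ge k_0.$$

Integration gives $\|w\|_\infty\le k_0+C\|w\|_1^{1/(n+1)}$, and the claim follows.

By the claim and (17), both truncations are inactive in (27) for small $\varepsilon$. Let $u=\bar u$ on $\tilde E$, $u=u_0$ elsewhere, and $y=y_0+w$. By (27) this pair satisfies (3) and the equality constraints. The functionals of the active inequality constraints do not increase, and those of the inactive ones change by $O(\varepsilon)$. So the pair is admissible, and

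$$J_0(u,y)\le J_0(u_0,y_0)-\varepsilon.$$

Since $|\tilde E|+\|w\|+\|w\|_\infty\to0$, this contradicts local optimality. ■

**The theorem of [6] is a special case.** Under the assumptions made there, $y_0'$ is bounded [6, Lemma 1]. The lower bound on $a_t$ gives A4 and the monotonicity in A2. The local bounds on $a_s,a_t$ and the linear growth of $a$ give the bound on $F$. The conditions on the derivatives of $b$ and $g$ give A3 by Taylor's formula. Coercivity allows $\nu_0=1$. Since $a$ does not depend on the control, we may take $t=y_0'(x)$ in (b), which yields

$$g_0(x,r,y_0,y_0')+b(x,r,y_0,y_0')z\ge g_0(x,u_0,y_0,y_0')+b(x,u_0,y_0,y_0')z.$$

**The limiting case $\theta=1$.** Let $n\ge2$. Suppose that $\Phi(x,r,t)=0$ and that $t$ is a limit of points $t_k$ with $\Phi(x,r,t_k)<0$. Then $\mathcal E(x,r,t)\ge0$. For $t=\nabla y_0$ this is (23). Otherwise $\Phi(x,u_0,t)>0$, so (24) applies at $t_k$ with weights $\theta_k\to1$.

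As an example take $a=rt$, $b=b(x)$, $l=0$ and $g_0=\tilde g(x,s)+j(r)$, with $u_0\ge\alpha$ and $\tilde g$ subject to A1 and A3. For $r\ne0$ the set $\{\Phi(x,r,\cdot)=0\}$ is the sphere with diameter $[\nabla y_0,\,u_0\nabla y_0/r]$. Minimizing $\mathcal E$ over it gives

$$j(r)-j(u_0)+\frac{r^2-u_0^2}{2r}\,\nabla y_0\cdot\nabla z-\frac{(r-u_0)^2}{2|r|}\,|\nabla y_0||\nabla z|\ge0.$$

For $n=2$ and $r>0$ this is the inequality of [16], whose adjoint state is $-z$. Here it holds for all $n\ge2$, and also for negative $r\in Q$.

We close with two examples. In both, $Q=\{0,1\}$, $l=0$, $b=0$, $a(x,0,s,t)=t$ and $(u_0,y_0)=(0,0)$. Equation (22) forces $z=0$, so we may take $\nu_0=1$.

**Continuity of the competing flux cannot be dropped, even at a single point.** Let $\Omega$ be the unit ball in $\mathbb R^n$, $n\ge2$, and let $g_0=-r$. Put $a(x,1,s,t)=t$ for $t\ne0$ and $a(x,1,s,0)=x$. Testing (3) with $y$ gives $y=0$. Testing then with $1-|x|^2$ gives $\int u|x|^2dx=0$. So $(0,0)$ is the only admissible pair, yet (23) fails for $r=1$.

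**One cannot allow $\theta=1$ in (24) without a further condition, nor replace the sign change in (b) by a zero.** Let $e$ be a unit vector, $a(x,1,s,t)=|t-e|^2t$ and $g_0=-r|t|^2$. Assumptions A1–A4 hold. Testing (3) with $y$ gives $\nabla y\in\{0,e\}$ a.e., and $\int\nabla y=0$ then forces $y=0$. Thus $(0,0)$ is optimal. However, $a(x,1,0,e)=a^0(x)$, so $\Phi(x,1,e)=0$, while $\mathcal E(x,1,e)=-1$.
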